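# Testing hypotheses on moments in many groups by observations from a mixture with varying concentrations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture with varying concentrations, every observation has its own known mixing probabilities and the component distributions are unknown. We suppose that the population is divided into $r$ groups, and ask how many observations are needed to test that a relation between bounded moments of components holds within every group. For an irreducible polynomial relation we find the minimax separation rate, up to constants, for all sample sizes and all $r$. It depends on the relation only through one integer $k$: a fixed departure is detectable from about $r^{1-1/(4k-1)}$ observations. Equality of means needs $r^{6/7}$ observations, and equality of variances needs $r^{14/15}$. Non-algebraic relations need at least $r^{1-o(1)}$. For equality of mean log deviations, the required sample size is $r\exp(-\Theta(\sqrt{\log r\,\log\log r}))$.

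## 1 Introduction

Survey and biological data often come from several subpopulations whose members cannot be identified individually. In the model of a mixture with varying concentrations (MVC), the $j$th subject belongs to the $m$th of $M$ components with a known probability $p_{j;N}^m$. The observations $\xi_{1;N},\dots,\xi_{N;N}$ are independent, and

$$\mathsf P[\xi_{j;N}\in A]=\sum_{m=1}^M p_{j;N}^mF_m(A),\tag{1}$$

where the distributions $F_m$ are unknown.

Doronin and Maiboroda [7] constructed asymptotic $\chi^2$ tests for a general relation between functional moments of components. They applied these tests to income satisfaction among supporters of different political parties. They also noted that hypotheses on whole distributions can be treated by grouping the data. In their theory the number of moments, and hence the number of groups, is fixed.

Grouping is also needed for comparing moments. Supporters of two parties may differ in age, occupation and education, so one wishes to compare means or variances within groups of similar respondents. With a few such attributes, the number $r$ of groups exceeds $N$. Some groups are then empty, and the $\chi^2$ statistic cannot be formed. How fine can the grouping be before *every* test fails, and how does the answer depend on the hypothesis?

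We answer this for every irreducible polynomial relation with a regular zero, assuming bounded moment functions and comparable group probabilities in the components. We also show that non-algebraic relations allow no polynomial saving over $N\asymp r$. For one such relation we find the size of the saving that remains. It exceeds every power of $\log r$.

Earlier tests for MVC models concern a fixed number of means [2, 8] or smooth densities [1]. For labelled data, two instances of our problem have been solved. Testing equality of two distributions on $r$ points needs about $r^{2/3}$ observations [3, 5, 14]. Testing conditional independence of two binary variables given an $r$-valued one needs about $r^{6/7}$, as shown by Canonne, Diakonikolas, Kane and Stewart [4]; see [10] for continuous conditioning variables. These correspond to one linear form and to the $2\times2$ determinant. We know of no earlier result for a general polynomial, for variances, or for a transcendental relation.

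Several of our tools come from this literature. The test statistic is that of [4], with a general polynomial in place of the determinant. Lower bounds by moment matching, and the masking of rare groups by frequent ones, appear in [3, 4, 12, 14, 15]. The square of a defining polynomial plays a related role in McCormack's work [9] on unbiased multinomial tests. A bound of the shape $r\exp(-C\sqrt{\log r\log\log r})$ was obtained in [12] for support size estimation, where the true order later proved to be $r/\log r$ [13]. In our problem this shape is correct. The reason is the growth of polynomials that are bounded on the exponential curve, studied by Coman and Poletsky [6].

Section 2 states the hypotheses. Section 3 describes the estimators on which the tests are based. Section 4 gives the tests and the lower bounds, and Section 5 lists the rates for particular hypotheses. All proofs are in the Appendix.

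## 2 Problem setting

We write $p_j=(p_{j;N}^1,\dots,p_{j;N}^M)^T$, and denote by $e_1,\dots,e_M$ the standard basis of $\mathbb R^M$. Angle brackets $\langle\cdot\rangle_N$ denote averaging over $j$, and $\Gamma_N=\langle pp^T\rangle_N$. A *form* is a homogeneous polynomial. The positive constants $c,C$ may change from line to line. They never depend on $N$, $r$ or $F=(F_1,\dots,F_M)$.

An observation is a pair $\xi=(\kappa,\eta)$, where $\kappa\in\{1,\dots,r\}$ is the group and $\eta\in\mathfrak X$ is the variable of interest. Fix a bounded measurable function $g:\mathfrak X\to\mathbb R^d$. Put

$$\pi_i^m=F_m\{\kappa=i\},\qquad \bar\pi_i=\frac1M\sum_{m}\pi_i^m,\qquad \theta_i^m=\mathsf E_{F_m}[g(\eta)\mid\kappa=i],\qquad\theta_i=(\theta_i^1,\dots,\theta_i^M).$$

The vectors $\theta_i$ lie in the compact set $\Theta=(\overline{\operatorname{conv}}\,g(\mathfrak X))^M$, which we assume to have interior points.

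The model consists of all $F$ such that, for a fixed $B\ge1$,

$$\pi_i^m\le B\pi_i^l\quad\text{for all } i,m,l.\tag{2}$$

If $B=1$, the groups have the same unknown probabilities in all components. If $B>1$, group and component may be dependent.

For a continuous function $T:\Theta\to\mathbb R$, let

$$\Delta(F)=\sum_{i:\ \bar\pi_i>0}\bar\pi_i\,|T(\theta_i)|.$$

We test $H_0:\Delta(F)=0$ against $H_\varepsilon:\Delta(F)\ge\varepsilon$. For $r=1$, this is the hypothesis of [7] with one equation. The minimax risk is

$$\mathcal R_N(r,\varepsilon)=\inf_\phi\Big(\sup_{H_0}\mathsf E\phi+\sup_{H_\varepsilon}\mathsf E(1-\phi)\Big),$$

where $\phi$ runs over all randomized tests.

Let $T$ be a nonconstant polynomial, and let $k_m$ be its degree in the variables $\theta^m$. Its *effective degree* is

$$k=\deg T\quad\text{if }B=1,\qquad k=k_1+\dots+k_M\quad\text{if }B>1.$$

In the examples, $\mathfrak X=\{1,\dots,10\}$, as in the survey analysed in [7].

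**Example 1.** For equality of the first two variances, take $g(\eta)=(\eta,\eta^2)$, write $\theta^m=(u_m,v_m)$, and put $T=v_1-u_1^2-v_2+u_2^2$. Then $k=2$ if $B=1$, and $k=4$ if $B>1$.

**Example 2.** For equality of the first two means, take $g(\eta)=\eta$ and $T=\theta^1-\theta^2$. Then $k=1$ if $B=1$, and $k=2$ if $B>1$.

**Example 3.** The mean log deviation $\log\mathsf E\eta-\mathsf E\log\eta$ is a standard index of inequality. To compare it in the first two components, take $g(\eta)=(\eta,\log\eta)$, write $\theta^m=(u_m,v_m)$, and put

$$T=\log(u_1/u_2)-(v_1-v_2).$$

## 3 Estimation of functional moments

The conditional moments $\theta_i$ cannot be estimated when a group has only a few observations. We work instead with forms in the unconditional moments

$$y_i=(y_i^1,\dots,y_i^M),\qquad y_i^m=(\pi_i^m,\ \pi_i^m\theta_i^m)\in\mathbb R^{d+1}.$$

A polynomial $T$ defines a form $T^*$ of degree $k$ by

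$$T^*(y)=(\pi^1)^kT(\theta)\quad\text{if }B=1,\qquad T^*(y)=\prod_m(\pi^m)^{k_m}\,T(\theta)\quad\text{if }B>1.$$

When $B=1$, all the $\pi^m$ are read as $\pi^1$.

The observations in (1) are not identically distributed. The next lemma removes this difficulty at the cost of a constant factor in the sample size.

**Lemma 1.** *Assume that $\Gamma_N\succeq\gamma\mathbb I$ with $\gamma>0$. Put $\rho=\gamma/4$, $N_0=\lfloor\rho N/M\rfloor$ and $q_l=(1-\rho)\langle p\rangle_N+\rho e_l$. By a randomization that does not depend on $F$, one can extract from the sample $N_0$ independent copies of a pair $(l,\xi)$. Here $l$ is uniform on $\{1,\dots,M\}$, and given $l$ the law of $\xi$ is $\sum_mq_l^mF_m$.*

To such a pair attach the bounded vector $X=(X^1,\dots,X^M)$, where

$$X^m=h_l^m\,(1,g(\eta)),\qquad h_l^m=\frac M\rho\Big(\mathbb 1\{l=m\}-(1-\rho)\langle p^l\rangle_N\Big).$$

Since $M^{-1}\sum_lh_l^mq_l=e_m$, we have $\mathsf E[X\mathbb 1\{\kappa=i\}]=y_i$. The probability $\tau_i$ of the $i$th group in the extracted sample is a convex combination of the $\pi_i^m$. Hence

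$$x_i:=\mathsf E[X\mid\kappa=i]=y_i/\tau_i,\qquad B^{-1}\le\pi_i^m/\tau_i\le B.\tag{3}$$

Groups with $\tau_i=0$ are omitted throughout.

We use a Poisson number of the extracted pairs, with mean $\lambda=N_0/2$. This number exceeds $N_0$ with probability at most $1/\lambda$, and in that case our tests accept $H_0$. In moment calculations we regard the supply of pairs as unlimited, which changes each error probability by at most $1/\lambda$. The group sizes $n_i$ are then independent Poisson variables with means $\lambda_i=\lambda\tau_i$.

Let $Q$ be a form of degree $D\ge2$, and let $\tilde Q$ be the symmetric multilinear function with $\tilde Q(y,\dots,y)=Q(y)$. Let $U_i$ be the average of $\tilde Q$ over all $D$-subsets of the vectors $X$ in the $i$th group. Define

$$A_Q=\sum_{i:\ n_i\ge D}n_iU_i.$$

Put $H_D(t)=t\,\mathsf P\{\operatorname{Poisson}(t)\ge D-1\}$, so that

$$\frac{t\min(1,t)^{D-1}}{e\,(D-1)!}\le H_D(t)\le t.\tag{4}$$

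**Lemma 2.** *Suppose that $|\tilde Q|\le K$ on all possible values of $X$. Then $\mathsf EA_Q=\sum_iH_D(\lambda_i)Q(x_i)$ and*

$$\operatorname{Var}A_Q\le\sum_iH_D(\lambda_i)\Big(\mathsf E[(Q'(x_i)X)^2\mid\kappa=i]+D^2Q(x_i)^2\Big)+D^4K^2\min(r,\lambda).$$

*In particular, $\operatorname{Var}A_Q\le3D^4K^2\lambda$.*

## 4 Construction of the test

For a polynomial $T$, take $Q=(T^*)^2$. The test rejects $H_0$ when

$$A_Q>C_\alpha\sqrt{\min(N,r)}.\tag{5}$$

Its performance is described by the quantity

$$\varepsilon_k(N,r)=\frac{r^{1/4}}{N^{1/2}}+\frac rN\Big(\frac{\min(N,r)}{r^2}\Big)^{1/(4k)}.$$

**Theorem 1.** *Let $T$ be a polynomial of effective degree $k$, and let $\Gamma_N\succeq\gamma\mathbb I$. For each $\alpha>0$ there are constants $C_\alpha$ and $C$, depending only on $\alpha,\gamma,M,B,g,T$, with the following property. If $\varepsilon\ge C\varepsilon_k(N,r)$, then the sum of the two maximal error probabilities of the test (5) is at most $\alpha$.*

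No test has a better rate, even if the components of all subjects are revealed.

**Theorem 2.** *Assume that:*

*(i) $T$ is an irreducible real polynomial of effective degree $k$;*

*(ii) there is an interior point $\theta^\circ$ of $\Theta$ with $T(\theta^\circ)=0$ and $T'(\theta^\circ)\ne0$.*

*Then there is $c>0$ such that, for all $N$, $r$ and all concentrations,*

$$\mathcal R_N(r,\varepsilon)\ge\tfrac12\quad\text{whenever }\ \varepsilon\le c\min(1,\varepsilon_k(N,r)).$$

Solving for $N$ shows that, for $\varepsilon$ below a constant, the necessary and sufficient sample size is of order

$$\max\bigg\{\frac{\sqrt r}{\varepsilon^2},\ \min\bigg(\frac{r^{1-1/(4k)}}{\varepsilon},\ \frac{r^{1-1/(4k-1)}}{\varepsilon^{4k/(4k-1)}}\bigg)\bigg\}.\tag{6}$$

For $k=1$ and $k=2$, this expression agrees with the bounds of [5] and [4].

Next we consider relations that satisfy no polynomial equation.

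**Theorem 3.** *Let $T$ be continuous, and let $\theta^\circ$ be an interior point of $\Theta$ with $T(\theta^\circ)=0$. Assume that in every neighbourhood of $\theta^\circ$:*

*(i) $T$ is not identically zero;*

*(ii) no nonzero polynomial vanishes at all zeros of $T$.*

*Then there is $\varepsilon_0>0$ with the following property. For each $\delta>0$, all sufficiently large $r$, all $N\le r^{1-\delta}$ and all concentrations, $\mathcal R_N(r,\varepsilon_0)\ge1/2$.*

A transcendental relation can nevertheless be much easier to test than the common rate $r/\log r$ would suggest. The test below is again based on $A_Q$, but the degree of $Q$ grows with $r$. Write $\ell(r)=\sqrt{\log r\,\log\log r}$.

**Theorem 4.** *Let $T$ be as in Example 3, and let $B\ge1$.*

*(I) For fixed $\varepsilon,\gamma>0$, we have $\mathcal R_N(r,\varepsilon)\to0$ as $r\to\infty$, provided that $\Gamma_N\succeq\gamma\mathbb I$ and $N\ge re^{-\ell(r)/20}$.*

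*(II) There are $\varepsilon_0,C>0$ such that $\mathcal R_N(r,\varepsilon_0)\ge1/2$ for all sufficiently large $r$, all $N\le re^{-C\ell(r)}$ and all concentrations.*

## 5 Numerical values of the exponents

The table gives the order of the sample size needed for a fixed small $\varepsilon$.

| Hypothesis in every group | $B=1$ | $B>1$ |
|---|---|---|
| Equal means | $r^{2/3}$ | $r^{6/7}$ |
| Equal variances | $r^{6/7}$ | $r^{14/15}$ |
| Equal coefficients of variation | $r^{10/11}$ | $r^{14/15}$ |
| Equal central moments of order $s\ge2$ | $r^{1-1/(4s-1)}$ | $r^{1-1/(8s-1)}$ |
| Equal mean log deviations | $re^{-\Theta(\ell(r))}$ | $re^{-\Theta(\ell(r))}$ |
| First mean at most the second | at least $r^{1-o(1)}$ | at least $r^{1-o(1)}$ |

For coefficients of variation, $T=v_1u_2^2-v_2u_1^2$ in the notation of Example 1. For central moments, $g=(\eta,\dots,\eta^s)$ and the scale must have at least $s+1$ points. Each polynomial in the first four rows is linear in one variable, with coprime coefficients, and is therefore irreducible. Each has a regular zero at any interior point with $\theta^1=\theta^2$. The last row follows from Theorem 3 with $T=\max(\theta^1-\theta^2,0)$.

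The same rates hold for equality of these characteristics in all $M$ components, with $\Delta$ summed over the pairs $(1,m)$. For the upper bound, test the $M-1$ pairs separately. For the lower bound, take $F_2=\dots=F_M$.

## 6 Concluding remarks

Smooth hypotheses on moments share the rate $N^{-1/2}$ when the number of groups is fixed. With many groups they separate according to their algebraic degree. A fixed departure from a relation of effective degree $k$ can be detected with as many as $N^{1+1/(4k-2)}$ groups, up to a constant, and with no more. An arbitrarily weak dependence between group and component, if it is allowed in the model, doubles the effective degree for both means and variances.

The tests were designed to attain the rates, and we make no claim about their efficiency at moderate sample sizes. The best constant in the exponent of Theorem 4 remains open. So do the optimal dependence on $\gamma$ and the rates for general systems of equations.

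## A Appendix

**Proof of Lemma 1.** Let $\bar p=\langle p\rangle_N$. We first show that $q_l$ stays in the convex hull of the $p_j$ when fewer than $\rho N$ of them are removed.

Take $u\in\mathbb R^M$ not proportional to $(1,\dots,1)^T$. Scale it so that $\tilde u=u-(u^T\bar p)(1,\dots,1)^T$ has unit length. The numbers $v_j=u^T(p_j-\bar p)=\tilde u^Tp_j$ satisfy

$$|v_j|\le1,\qquad\langle v\rangle_N=0,\qquad\langle v^2\rangle_N\ge\gamma.$$

Hence $\langle\max(v,0)\rangle_N\ge\gamma/2$, and at least $\rho N$ of the $v_j$ exceed $\rho$. On the other hand, $u^T(q_l-\bar p)=\rho\tilde u_l\le\rho$. So no hyperplane separates $q_l$ from the remaining points.

Now draw $N_0$ independent uniform labels. For each label $l$ in turn, use Carathéodory's theorem to write $q_l$ as a convex combination of at most $M$ unused vectors $p_j$. Select one of the corresponding observations with the probabilities given by this combination, and mark all these indices as used. Fewer than $\rho N$ indices have been used before each step. The blocks are disjoint and are chosen without looking at the data, so the resulting pairs have the stated law. ∎

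**Proof of Lemma 2.** Given $n_i\ge D$, the mean of $U_i$ is $Q(x_i)$. Also $\mathsf E[n_i\mathbb 1\{n_i\ge D\}]=H_D(\lambda_i)$. This gives the formula for $\mathsf EA_Q$.

Two independent random $D$-subsets of an $n$-set share exactly one element with probability at most $D^2/n$. They share at least two with probability at most $D^4/n^2$. Since $\tilde Q(X,x_i,\dots,x_i)=D^{-1}Q'(x_i)X$, it follows that

$$n_i^2\operatorname{Var}(U_i\mid n_i)\le n_i\,\mathsf E[(Q'(x_i)X)^2\mid\kappa=i]+D^4K^2.$$

The Poisson Poincaré inequality $\operatorname{Var}f(n_i)\le\lambda_i\mathsf E(f(n_i+1)-f(n_i))^2$ gives

$$\operatorname{Var}(n_i\mathbb 1\{n_i\ge D\})\le D^2H_D(\lambda_i).$$

Apply the law of total variance, sum over the independent groups, and use $\mathsf P\{n_i\ge D\}\le\min(1,\lambda_i)$. The last assertion follows from $|Q'(x_i)X|\le DK$, $|Q(x_i)|\le K$ and (4). ∎

**Proof of Theorem 1.** Put $t_i=|T^*(x_i)|$. By (3), $t_i$ is bounded and is comparable to $|T(\theta_i)|$. For $Q=(T^*)^2$ we have $Q'=2T^*(T^*)'$, so Lemma 2 gives

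$$\mathsf EA_Q=\sum_iH_{2k}(\lambda_i)t_i^2,\qquad\operatorname{Var}A_Q\le C\big(\mathsf EA_Q+\min(N,r)\big).\tag{7}$$

Under $H_0$ the mean is zero. By Chebyshev's inequality, the first-type error is at most $\alpha/3$ if $C_\alpha$ is large.

Under $H_\varepsilon$ we have $\sum_i\tau_it_i\ge c\varepsilon$. If the groups with $\lambda_i\ge1$ contribute at least half of this sum, then (4) and the Cauchy–Schwarz inequality give $\mathsf EA_Q\ge c\lambda\varepsilon^2$. Otherwise (4), the boundedness of $t_i$ and Jensen's inequality give

$$\mathsf EA_Q\ge c\sum_{\lambda_i<1}(\lambda_it_i)^{2k}\ge c\,r(\lambda\varepsilon/r)^{2k}.$$

Let $\varepsilon\ge C\varepsilon_k(N,r)$. If the alternative is nonempty, then $\varepsilon\le\max_\Theta|T|$, which forces $N$ to be large when $C$ is large. So $\lambda\ge cN$ and $1/\lambda\le\alpha/3$. In both cases above, $\mathsf EA_Q/\sqrt{\min(N,r)}$ exceeds any prescribed constant once $C$ is large. By (7) and Chebyshev's inequality, the second-type error is then at most $2\alpha/3$, including the event that the extracted pairs run out. ∎

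### A common scheme for the lower bounds

Fix an interior point $\theta^\circ$ of $\Theta$ with $T(\theta^\circ)=0$. Let $\mathcal L$ be the space of all vectors $y$ if $B>1$, and its subspace $\{\pi^1=\dots=\pi^M\}$ if $B=1$. Write $y(\theta)$ for the vector with all $\pi^m=1$ and conditional moments $\theta$, and put $y^\circ=y(\theta^\circ)$.

Choose a finite set $S\subset\mathfrak X$ such that every $\theta^{\circ m}$ is interior to $\operatorname{conv}g(S)$. There are strictly positive probability vectors $f^m$ on $S$ under which $g$ has mean $\theta^{\circ m}$. There is also a linear map $J:\mathbb R^d\to\mathbb R^S$ such that the signed measure $Jv$ has total mass zero and gives $g$ the integral $v$. Define

$$\nu^m(y)=\pi^mf^m+J(\pi^m\theta^m-\pi^m\theta^{\circ m}),\qquad\nu=(\nu^1,\dots,\nu^M).$$

The map $\nu$ is linear in $y$, and $\nu^m(y)$ has moments $y^m$.

Let $U\subset\mathcal L$ be a closed ball centred at $y^\circ$, so small that on $U$

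$$\nu>0,\qquad\tfrac12\le\pi^m\le2,\qquad\pi^m\le\sqrt B\,\pi^l.$$

Put $\mathcal C=\{sy:s\ge0,\ y\in U\}$. For $y\in\mathcal C$, let $\Pi_y$ be the law of independent Poisson counts with means $\nu(y)$. For a count vector $a$, in multi-index notation,

$$\Pi_y(a)=\sum_{b\ge0}\frac{\nu(y)^a}{a!}\,\frac{(-|\nu(y)|)^b}{b!},\tag{8}$$

where $|\cdot|$ is the sum of coordinates. The $b$th term is a form of degree $|a|+b$ in $y$.

Write $\Pi_\mu=\int\Pi_y\,\mu(dy)$. Put $\Delta(y)=\bar\pi|T(\theta)|$ for $y\in\mathcal C$, with $\Delta(0)=0$.

**Lemma 3.** *Let $\mu_0,\mu_1$ be probability measures on $\mathcal C$ such that:*

*(a) $\Delta=0$ almost surely under $\mu_0$;*

*(b) $r\int\bar\pi\,d\mu_1\le N$;*

*(c) $\mu_1\{\Delta\ge c_0u\}\ge c_0$ for some $c_0,u>0$;*

*(d) the total variation distance between $\Pi_{\mu_0}^{\otimes(r-1)}$ and $\Pi_{\mu_1}^{\otimes(r-1)}$ is at most $1/10$.*

*Then $\mathcal R_N(r,cur/N)\ge1/2$ for $r\ge r_0$, where $c$ and $r_0$ depend only on $c_0$ and $M$.*

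**Proof.** Draw $Y_1,\dots,Y_{r-1}$ independently from $\mu_s$, where $s\in\{0,1\}$, and put $Y_r=C_1Ny^\circ$. Let $F_m$ be the measure that equals $\nu^m(Y_i)$ on the $i$th group, normalized to total mass one.

Normalization does not change the conditional moments. The normalizing constants differ by a factor of at most $\sqrt B$, so (2) holds. For $s=0$, the hypothesis $H_0$ holds.

For $s=1$, Markov's inequality and (b) show that all normalizing constants are at most $M(10+C_1)N$ with probability at least $0.9$. By (c), for large $r$, at least $c_0r/2$ groups have $\Delta(Y_i)\ge c_0u$ with probability at least $0.9$. Hence $\Delta(F)\ge cur/N$ with probability at least $0.8$.

Suppose that we observe counts with laws $\Pi_{Y_1},\dots,\Pi_{Y_r}$. Choose $C_1=C_1(M)$ so large that, with probability at least $0.95$, each component has at least $N$ points in the last group alone. Given their number, the points of the $m$th component, taken in random order, are an i.i.d. sample from $F_m$.

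We can therefore simulate (1): draw a label with law $p_j$ and take the next unused point of that component. The last group has the same law for $s=0$ and $s=1$. By (d), the two marginal laws of the MVC sample, even together with its labels, are within $0.1+2\cdot0.05$ in total variation. The risk is thus at least $1-0.2-0.2$. ∎

**Lemma 4.** *Under the assumptions of Theorem 2, there are finitely supported probability measures $\mu_0^*,\mu_1^*$ on $U$ with the same moments up to degree $2k-1$, such that $T^*=0$ on the support of $\mu_0^*$ but not on the whole support of $\mu_1^*$.*

**Proof.** The form $T^*$ is irreducible on $\mathcal L$. Indeed, its factors are homogeneous in each $y^m$ if $B>1$, and homogeneous in $y$ if $B=1$. On setting $\pi^m=1$, one of two complementary factors becomes constant, so that factor is a monomial in the $\pi^m$. But no $\pi^m$ divides $T^*$.

The gradient of $T^*$ does not vanish at $y^\circ$. Let $U'\subset U$ be an open ball around $y^\circ$ on which it does not vanish, and let $Z'=\{y\in U':T^*(y)=0\}$.

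We claim that every polynomial $P$ vanishing on $Z'$ is divisible by $T^*$. Choose a coordinate in which the derivative of $T^*$ at $y^\circ$ is nonzero. If $T^*$ does not divide $P$, then by Gauss's lemma some polynomial combination of $P$ and $T^*$ is a nonzero polynomial in the other coordinates only. This polynomial vanishes on the projection of $Z'$. That projection has interior points by the implicit function theorem, a contradiction.

Let $Q_1,\dots,Q_n$ be a basis of the polynomials of degree at most $k-1$. Consider the vectors

$$(T^*Q_1,\dots,T^*Q_n)(y),\qquad y\in U'\setminus Z'.$$

Their convex hull contains zero. Otherwise there would be a nonzero $Q$ of degree at most $k-1$ with $T^*Q\ge0$ on $U'$. As $T^*$ changes sign at every point of $Z'$, this $Q$ would vanish on $Z'$. It would then be divisible by $T^*$, which has degree $k$.

So there is a finitely supported probability measure $\omega$ on $U'\setminus Z'$ with $\int T^*Q\,d\omega=0$ whenever $\deg Q\le k-1$. By the claim, the functional $P\mapsto\int P\,d\omega$, on polynomials of degree at most $2k-1$, annihilates every $P$ that vanishes on $Z'$. It is therefore a finite linear combination of evaluations at points of $Z'$. Write this combination as $\omega_+-\omega_-$ with positive measures $\omega_\pm$.

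The measures $\omega_+$ and $\omega+\omega_-$ have the same moments up to degree $2k-1$, and in particular the same mass. Normalize them to obtain $\mu_0^*$ and $\mu_1^*$. ∎

**Proof of Theorem 2.** We treat the two terms of $\varepsilon_k(N,r)$ separately.

*The first term.* We use the usual random sign construction; see [11]. Choose a direction $v$ with $T'(\theta^\circ)v\ne0$. Let $\kappa$ be uniform in every component. In the $i$th group let $\eta$ have the laws $\nu^m(y(\theta^\circ+s_itv))$, where the $s_i$ are independent random signs. For $t=0$ the null hypothesis holds. For small $t>0$ we have $\Delta(F)\ge ct$.

The likelihood ratio of the $j$th observation with respect to $t=0$ is $1+ts_\kappa\varphi_j(\eta)$, where the $\varphi_j$ are uniformly bounded and centred. Let $c_j=\mathsf E\varphi_j^2\le C$, and let $s'$ be an independent copy of $s$. The second moment of the mixed likelihood ratio is

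$$\mathsf E\prod_j\Big(1+\frac{t^2c_j}r\sum_is_is_i'\Big)\le\mathsf E\exp\Big(\frac{t^2\sum_jc_j}r\sum_is_is_i'\Big)\le\exp\Big(\frac{CN^2t^4}r\Big).$$

For $t=c\min(1,r^{1/4}N^{-1/2})$ with small $c$, the total variation distance is at most $1/2$. The same calculation applies when the labels are revealed.

*The second term.* For bounded $r$, this term is at most a constant times the first. So let $r\ge r_0$. Put

$$\beta=\tfrac14\min(1,N/r),\qquad u=c_1\min\bigg\{\Big(\frac{\min(N,r)}{r^2}\Big)^{1/(4k)},\ \frac Nr\bigg\},$$

with $c_1\le1/4$. Under $\mu_s$, take $y=y^\circ$ with probability $\beta$. Otherwise take $y=uY$, where $Y$ has the law $\mu_s^*$ of Lemma 4. Conditions (a)–(c) of Lemma 3 hold with a constant $c_0$.

The terms of degree at most $2k-1$ in (8) have equal integrals under $\mu_0$ and $\mu_1$. Since $u\le1$, we obtain

$$|\Pi_{\mu_1}(a)-\Pi_{\mu_0}(a)|\le u^{2k}\,\frac{C^{|a|+1}}{a!},\qquad\Pi_{\mu_0}(a)\ge\beta\,\Pi_{y^\circ}(a)\ge\beta\,\frac{c^{|a|+1}}{a!}.$$

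Summing over $a$ gives

$$\chi^2(\Pi_{\mu_1},\Pi_{\mu_0})\le Cu^{4k}/\beta\le Cc_1^{4k}/r.$$

The $\chi^2$ divergence of the product laws is therefore at most $\exp(Cc_1^{4k})-1$. For small $c_1$ this implies (d). Lemma 3 gives the lower bound at separation $cur/N$, as required. ∎

For the last two theorems we need a bound that is uniform in the number of matched moments.

**Lemma 5.** *Let $T$ be continuous, and let $Z=\{\theta:y(\theta)\in U,\ T(\theta)=0\}$. Fix $\theta'$ with $y(\theta')\in U$ and $T(\theta')\ne0$. Suppose that*

$$V(j)=\sup\{|P(\theta')|:\ \deg P\le j,\ |P|\le1\text{ on }Z\}$$

*is finite for all $j$. For $D\ge2$, put*

$$R=e^{6D}\max_{2\le j\le D}V(j)^{1/(j-1)}.$$

*There are $\varepsilon_0>0$ and $r_0$, independent of $D$, such that $\mathcal R_N(r,\varepsilon_0)\ge1/2$ whenever $r\ge r_0$ and $N\le r^{1-1/D}/(20MR)$.*

**Proof.** By the Hahn–Banach and Riesz theorems, there is a signed measure $\omega_j$ on $Z$, of total variation at most $V(j)$, with $\int P\,d\omega_j=P(\theta')$ whenever $\deg P\le j$. Note that $V$ is nondecreasing and at least one.

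Consider the nodes $Rl/D$, $l=1,\dots,D$, all of which are at least one. Define a signed measure $\psi_j$ on them as follows. The mass of $s\,\psi_j(ds)$ at the $l$th node is the coefficient of $s^{j-1}$ in the $l$th Lagrange basis polynomial. Then

$$\int s^i\,d\psi_j=\mathbb 1\{i=j\},\qquad1\le i,j\le D.$$

That coefficient is at most

$$R^{1-j}\frac{(2D)^{D-1}}{(l-1)!\,(D-l)!}\le R^{1-j}(4e)^D$$

in absolute value. Hence $\int s\,d|\psi_j|\le e^{4D}R^{1-j}$.

On pairs $(s,\theta)$ define the signed measure

$$\sigma=\delta_1\otimes(\delta_{\theta'}-\omega_1)-\sum_{j=2}^D\psi_j\otimes(\omega_j-\omega_1).$$

It annihilates $s^iP(\theta)$ whenever $1\le i\le D$ and $\deg P\le i$. Thus it annihilates every form of degree $1,\dots,D$ in $y=s\,y(\theta)$. It is concentrated on $1\le s\le R$, and by the choice of $R$,

$$\int s\,d|\sigma|\le1+V(1)+2De^{-2D}\le C_0:=2+V(1).$$

Apart from a unit atom at $(1,\theta')$, it is concentrated on $\theta\in Z$.

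Put $u=N/r$. Let $\mu_1$ and $\mu_0$ be the images of $\sigma_+/C_0$ and $\sigma_-/C_0$ under $(s,\theta)\mapsto us\,y(\theta)$. Complete each to a probability measure by an atom at zero. Conditions (a)–(c) of Lemma 3 hold with $c_0=\min(C_0^{-1},|T(\theta')|)$.

The terms of degree at most $D$ in (8) cancel between $\mu_1$ and $\mu_0$. The absolute values of the terms of degree $i$, summed over $a$, total $(2Mus)^i/i!$. By assumption, $2MuR\le r^{-1/D}/10$. Therefore

$$\sum_a|\Pi_{\mu_1}(a)-\Pi_{\mu_0}(a)|\le\frac1{C_0}\int(2Mus)^{D+1}\,d|\sigma|\le2Mu\,(2MuR)^D\le\frac1{10r}.$$

This gives (d). Since $ur/N=1$, Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** By (i), a point $\theta'$ as in Lemma 5 exists. By (ii), $\sup_Z|P|$ is a norm on the polynomials of each bounded degree, so every $V(j)$ is finite. Apply Lemma 5 with a fixed $D>\max(2,1/\delta)$. ∎

**Proof of Theorem 4.** Both parts use Hermite interpolation at the nodes $0,1,\dots,n$, each of multiplicity $n+1$. For $0\le a,b\le n$, let $W_{ab}$ be the polynomial of degree less than $(n+1)^2$ such that

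$$W_{ab}^{(a')}(b')=\mathbb 1\{a=a',\ b=b'\},\qquad0\le a',b'\le n.$$

Put $G(t)=\prod_{b=0}^n(t-b)$. For $|t|=3/2$, Hermite's formula reads

$$W_{ab}(t)=\frac{G(t)^{n+1}}{2\pi\mathrm i}\oint_{|s-b|=1/4}\frac{(s-b)^a\,ds}{a!\,(t-s)\,G(s)^{n+1}}.$$

Here $|t-s|\ge1/4$ and $|G(t)|\le(n+2)!$. Also

$$|G(s)|\ge\tfrac14(3/4)^n\,b!\,(n-b)!\ge\tfrac14(3/8)^n\,n!.$$

By the maximum principle,

$$|W_{ab}(t)|\le e^{Cn^2}\quad\text{for }|t|\le3/2.\tag{9}$$

By Cauchy's estimates, the same bound holds for the coefficients of $W_{ab}$.

*Part (I).* Constants in this part may depend on $\varepsilon$. Put $x=v_1-v_2$ and $w=u_1/u_2$. Then $T=\log w-x$, $|x|\le\log10$ and $1/10\le w\le10$. Define

$$P(x,w)=w-1-x\sum_{a,b=0}^n\Big(\int_0^1W_{ab}(s)\,ds\Big)x^aw^b.$$

By (9), its coefficients are at most $e^{Cn^2}$. Clearly $P(0,w)=w-1$.

The Hermite interpolant of $s\mapsto e^{sx}$ is $\sum_{a,b}W_{ab}(s)x^ae^{bx}$. Moreover, $e^x-1=x\int_0^1e^{sx}ds$, and $|G|\le n!$ on $[0,1]$. The interpolation remainder formula therefore gives, for $|x|\le6$,

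$$|P(x,e^x)|\le6\,\frac{6^{(n+1)^2}e^{6n}(n!)^{n+1}}{((n+1)^2)!}\le e^{-n^2\log n+Cn^2}.\tag{10}$$

Now let

$$q(x,w)=\int_{-3}^3P(x-t,we^{-t})^2\,dt.$$

This is a nonnegative polynomial with coefficients at most $e^{Cn^2}$. Its degree is at most $2n+2$ in $x$ and at most $2n$ in $w$.

If $T=0$, then (10) gives $q\le e^{-2n^2\log n+Cn^2}$.

Suppose that $|T|\ge\varepsilon/2$. At $t=x$, the function $P(x-t,we^{-t})$ equals $e^T-1$, which is bounded away from zero. Its derivative in $t$ is at most $e^{Cn^2}$ in absolute value on $[-3,3]$. Hence $q\ge e^{-Cn^2}$, with a larger $C$.

The expression

$$Q(y)=(\pi^1\pi^2)^{4n+2}\,u_2^{2n}\,q(v_1-v_2,\ u_1/u_2)$$

is a form of degree $D=8n+4$, and Lemma 2 applies to it with $K\le e^{Cn^2}$. By (3), $Q(x_i)$ is within a factor $e^{Cn}$ of the value of $q$ in the $i$th group.

Take $n=\lceil\sqrt{\log r/\log\log r}\,\rceil$. As $r\to\infty$,

$$e^{Cn^2}=r^{o(1)},\qquad D!=r^{o(1)},\qquad n^2\log n\sim\tfrac12\log r,\qquad D\,\ell(r)\sim8\log r.$$

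Also $\lambda\ge cre^{-\ell(r)/20}=r^{1-o(1)}$. By Lemma 2, the standard deviation of $A_Q$ is at most $\lambda r^{-1/2+o(1)}$ for every $F$. Under $H_0$, its mean is at most $\lambda r^{-1+o(1)}$.

Under $H_\varepsilon$, the groups with $|T(\theta_i)|\ge\varepsilon/2$ have total $\tau$-probability at least some $c>0$. Those among them with $\tau_i\ge c/(2r)$ have total probability at least $c/2$. Since $Q(x_i)\ge0$ in all groups, (4) gives

$$\mathsf EA_Q\ge\lambda\,r^{-o(1)}\,e^{-D\ell(r)/20}=\lambda\,r^{-0.4-o(1)}.$$

By Chebyshev's inequality, both error probabilities of the test $A_Q>\lambda r^{-0.45}$ tend to zero uniformly.

*Part (II).* Choose an interior point $\theta^\circ$ with $\theta^{\circ1}=\theta^{\circ2}$. Consider the plane through $\theta^\circ$ in which only $\theta^1$ varies, with the affine coordinates $(x,w)$ of Part (I). Take $\theta'$ in this plane, close to $\theta^\circ$, with $T(\theta')\ne0$. The set $Z$ of Lemma 5 contains an arc $\{(x,e^x):|x|\le h\}$ with $0<h\le1$.

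We claim that

$$V(j)\le e^{Cj^2\log(j+1)}.\tag{11}$$

This is a real version of the upper estimate in [6], and we include a proof.

Restrict a polynomial of degree at most $j$, bounded by one on $Z$, to the plane. Write it as $\sum_{a,b\le j}c_{ab}x^aw^b$, and put

$$f(x)=\sum_{a,b\le j}c_{ab}x^ae^{bx},\qquad\|c\|=\max|c_{ab}|.$$

Using the polynomials $W_{ab}$ with $n=j$, we have $c_{ab}=W_{ab}(d/dx)f(0)$. Cauchy's estimates and (9) give

$$\|c\|\le e^{Cj^2\log(j+1)}\sup_{|x|\le1}|f(x)|,$$

where $x$ is now complex.

We have $|f|\le1$ on $[-h,h]$ and $|f|\le e^{Cj}\|c\|$ on $|x|\le2$. We may assume $\|c\|\ge1$. The two-constants theorem for the slit disc then yields

$$\sup_{|x|\le1}|f(x)|\le(e^{Cj}\|c\|)^{1-\vartheta},$$

where $\vartheta>0$ depends only on $h$. Combining the last two displays gives $\|c\|\le e^{Cj^2\log(j+1)}$, with a new $C$. This proves (11).

By (11), the quantity $R$ in Lemma 5 is at most $e^{CD\log D}$. Take $D=\lceil\sqrt{\log r/\log\log r}\,\rceil$. Then $20MR\,r^{1/D}\le e^{C\ell(r)}$ for large $r$, and Lemma 5 gives the assertion. ∎
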